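# The Value of Knowing a Segmented Market: Bayesian Regret for On-line Posted-Price Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A seller posts a price to each of $n$ buyers in turn and sees only whether it is accepted. Kleinberg and Leighton showed that ignorance of the demand curve costs her $\Theta(\log\log n)$ when all buyers are identical, and about $\sqrt n$ when the curve is smooth. We ask what it costs when the market consists of many segments of identical buyers, each with its own random valuation. The Dirichlet and Pitman–Yor processes, the standard non-parametric priors, produce markets of this kind.

For valuations bounded away from zero, the optimal expected regret is $\Theta(n^{1/3})$ under a Dirichlet process and $\Theta(n^{1/(3-\alpha)})$ under a Pitman–Yor process with discount $\alpha$. Both are instances of a formula that gives the regret in terms of the segment sizes. Polylogarithmic regret is attainable on almost every demand curve drawn from these priors. Nevertheless, every strategy with optimal expected regret pays the full polynomial rate on almost every curve. We determine the trade-off between the two objectives.

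## 1 Introduction

In an on-line posted-price auction, a seller with unlimited supply offers a price $x_t\in[0,1]$ to buyer $t=1,\dots,n$. The buyer accepts if her valuation is at least $x_t$, and reveals nothing else. Kleinberg and Leighton [10] proposed the seller's additive regret as a measure of what knowledge of the demand curve is worth. When the seller has a prior on demand curves this reading is exact: her least expected regret is the most she should pay to be told the curve.

Two of the lower bounds in [10] concern fixed priors. If all buyers share one random valuation, the value of the curve is $\Theta(\log\log n)$. If the curve is drawn from a suitable smooth family, the regret is almost surely not $o(\sqrt n)$. We study the markets that lie between these two, in which buyers are identical within groups.

Fix $0<a<1$ and a distribution $H$ on $[a,1]$ whose density lies between positive constants $h_{\min}$ and $h_{\max}$. (Up to scale, this is the range of valuations used in [3].) A *segmented market* has sizes $p_1\ge p_2\ge\cdots>0$ summing to 1, and valuations $u_1,u_2,\dots$ drawn independently from $H$. Each buyer independently belongs to segment $i$ with probability $p_i$, and then has valuation $u_i$. Put

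$$D(x)=\sum_{i:\,u_i\ge x}p_i,\qquad f(x)=xD(x),\qquad f^*=\max_x f(x),\qquad r(x)=f^*-f(x).$$

A strategy $\mathcal S$ may be randomized and may depend on $n$. Its regret on the curve $D$, and the value of knowing the curve, are

$$R_n(\mathcal S,D)=\mathbf E\Big[\sum_{t\le n}r(x_t)\,\Big|\,D\Big],\qquad V_n=\inf_{\mathcal S}\mathbf E\,R_n(\mathcal S,D).$$

This is the *ex ante* regret of [10]. We consider two models for the sizes.

**Known sizes:** The list $p$ is arbitrary, and the seller knows it.

**Random sizes:** The distribution of valuations is a Pitman–Yor process [15] with base $H$ and parameters $0\le\alpha<1$ and $\theta>-\alpha$. The seller knows only this prior. The case $\alpha=0$ is the Dirichlet process [7].

The second model can also be described by an urn [2, 14]. Suppose the first $t\ge1$ buyers have $m$ distinct valuations. The next buyer draws a fresh valuation from $H$ with probability $(\theta+m\alpha)/(\theta+t)$. She copies a valuation held by $l$ earlier buyers with probability $(l-\alpha)/(\theta+t)$. The boundary case $\alpha=\theta=0$ is the model of identical valuations.

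Say that segment $i$ has *scale* $k(i)=k$ if $2^{-k-1}<p_i\le 2^{-k}$. Let $N_k$ be the number of segments of scale $k$, and define

$$\Phi_p(n)=\sum_{k\ge0}2^k\log\big(1+nN_k8^{-k}\big).$$

**Theorem 1.1.** *With known sizes and infinitely many segments, $V_n=\Omega(\Phi_p(n))$. If $\sum_ip_i^\gamma<\infty$ for some $\gamma\in(0,1)$, then $V_n=O\big(\Phi_p(n)+(\log n)^{16/(1-\gamma)}\big)$.*

**Theorem 1.2.** *With random sizes, $V_n=\Theta(n^{1/(3-\alpha)})$. In particular, $V_n=\Theta(n^{1/3})$ for the Dirichlet process, for every $\theta>0$.*

**Theorem 1.3.** *Assume random sizes, and let $0<\beta\le1/(3-\alpha)$.*

1. *If $\mathbf E R_n(\mathcal S,D)=O(n^{1-(2-\alpha)\beta})$, then $\limsup_n R_n(\mathcal S,D)/n^\beta>0$ for almost every $D$.*
2. *Some strategy has $\mathbf E R_n(\mathcal S,D)=O(n^{1-(2-\alpha)\beta})$, and $R_n(\mathcal S,D)=O(n^\beta)$ for almost every $D$.*
3. *Some strategy has $R_n(\mathcal S,D)=O(\log^3n)$ for almost every $D$.*

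Constants depend on the prior, and in almost sure statements also on $D$.

Theorem 1.1 gives $\Theta(n^{1/3})$ for geometrically decreasing sizes, and $\Theta(n^{s/(3s-1)})$ for Zipf's law $p_i\propto i^{-s}$, $s>1$. So every exponent in $[1/3,1/2)$ occurs. The theorem also reveals a gap. With finitely many segments, $V_n$ is polylogarithmic. With infinitely many, however fast their sizes decrease, $V_n$ is not $o(n^{1/3})$, as one sees by taking $n=8^k$ with $N_k\ge1$.

The exponent $1/3$ may be unexpected. Under a Dirichlet process the $n$ buyers hold only about $\theta\log n$ distinct valuations, and the best price sits at a jump of $D$ that binary search finds cheaply. The expense lies in making sure that no small segment sits just below that price. Theorem 1.3 shows that this expense behaves like an insurance premium. On almost every curve it is eventually unnecessary, and on almost every curve an optimal seller pays it.

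We do not treat $a=0$, and our upper bound does not cover lists for which $\sum_i p_i^\gamma$ diverges for every $\gamma<1$.

### 1.1 Related work

The closest earlier work is that of Cesa-Bianchi, Cesari and Perchet [5] on markets with $m$ unknown valuations. They prove that the minimax regret is $\sqrt{mn}$ up to logarithms; see also Lykouris et al. [13]. They obtain polylogarithmic regret on each curve when a lower bound on the segment sizes is known. Without such a bound, they show that logarithmic regret is impossible even for three valuations. Their obstruction, a small segment that is expensive to detect, is the starting point of our lower bound. We need to find how much prior probability such configurations carry at each scale, and to show that nothing else is more expensive. Den Boer and Keskin [6] study piecewise parametric demand with finitely many jumps.

Adaptive discretization [11, 16] applies to arbitrary demand curves. It gives regret $\tilde O(n^{(z+1)/(z+2)})$, where $z\ge0$ is the zooming dimension. Like the minimax bounds, this guarantee never falls below $\sqrt n$, whereas all the rates in Theorem 1.2 do.

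Bayesian pricing as a bandit problem goes back to Rothschild [17]. For finitely many arms and smooth priors, Lai [12] showed that the Bayes regret has order $\log^2n$. Non-parametric priors have been used to estimate optimal prices from auction data [8]. We know of no earlier determination of the order of the posted-price regret under a Dirichlet or Pitman–Yor prior. The form of Theorem 1.3(1) is modelled on Theorem 3.9 of [10], whose smoothness hypotheses exclude our curves.

Our strategy uses successive elimination, bisection, Wald's sequential test [18] and UCB1 [1]. The proof of Lemma 2.1 uses the level-crossing idea of queueing theory [4].

## 2 Known sizes

### 2.1 Preliminaries

In this section and Appendix A, $\lesssim$ hides constants depending only on $a$, $H$ and $\gamma$. Logarithms are natural unless a base is shown. Let $\Lambda=\Lambda(p)$ be the least positive integer such that

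$$\sum_{i>\Lambda}p_i\le \frac{a}{4h_{\max}}.$$

Write $\mu=\sum_ip_i\delta_{u_i}$. Almost surely the $u_i$ are distinct and lie in $(a,1)$. The function $f$ is left-continuous and upper semicontinuous, and $f^*\ge f(a)=a$. For $x<y$,

$$f(y)-f(x)=\int_x^yD(z)\,dz-\sum_{u_i\in[x,y)}u_ip_i. \tag{1}$$

We use two facts repeatedly. First, $r(x)\le r(y)+y-x$ for $x\le y$. Second, if $r(x)\le a/2$, then $x\ge a/2$ and $D(x)\ge a/2$.

The *margin* of segment $i$ is

$$m_i=f(u_i)-\sup_{y>u_i}f(y).$$

It satisfies $m_i\le u_ip_i$. Let $Y(x)=\max_{y\ge x}f(y)$. For $x<x'$ we have $0\le Y(x)-Y(x')\le\mu[x,x')$. Thus the measure $-dY$ is dominated by $\mu$ and is purely atomic, which gives

$$Y(x)-Y(x')=\sum_{u_i\in[x,x')}m_i^+. \tag{2}$$

The following density bound is the source of all our estimates on the shape of $f$. Its proof is in Appendix A.

**Lemma 2.1.** *For every segment $i$ and interval $I$, $\ \Pr(D(u_i)\ge a/2,\ m_i\in I)\lesssim\Lambda|I|$.*

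Call segment $i$ a *record* if $D(u_i)\ge a/2$ and $m_i>0$.

**Corollary 2.2.** *We have $\mathbf E[m_i;\ i\text{ is a record}]\lesssim\Lambda p_i^2$. Almost surely there are finitely many records, their margins sum to at least $a/2$, and the leftmost one is an optimal price.*

*Proof.* By Lemma 2.1 with $I=(0,p_i]$, segment $i$ is a record with probability $\lesssim\Lambda p_i$. This gives the expectation bound and the finiteness. The rest follows from (2), since $Y(0)=f^*\ge a$, while $f<a/2$ wherever $D<a/2$. ∎

Call segment $i$ *$g$-optimal* if $r(u_i)\le g$. Let $B(g,s)$ be the number of $g$-optimal segments of size at least $s$. Let $X(g,s)$ be the sum of $\min\{1,p_i/s\}$ over all $g$-optimal segments except the one of least index.

**Lemma 2.3.** *Let $0<g\le a/2$ and $s>0$.*

1. *$\mathbf E(B(g,s)-1)^+\lesssim\Lambda g\cdot\#\{i:p_i\ge s\}$.*
2. *If $s\le g$, then $\mathbf EX(g,s)\lesssim\Lambda\big(\sqrt g+(g/s)\sum_{p_i<\sqrt g}p_i\big)$.*
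3. *The set $\{x:r(x)\le g\}$ has Lebesgue measure $\lesssim g\,(1+X(g,g))$.*
4. *Suppose $s\le g/4$ and $X(g,s)<1$, and let $j$ be the $g$-optimal segment of least index. Then the other $g$-optimal segments have total size less than $s$. Moreover $r(u_j)\le s$, $u_jp_j\ge3g/4$, and every $x$ with $r(x)\le g/2$ satisfies $0\le u_j-x\le2(r(x)+s)/a$.*

*Proof.* (1) If $i$ and $l$ are $g$-optimal and $u_i<u_l$, then $|m_i|\le g$. So all but one of the segments counted by $B$ have $|m_i|\le g$, and Lemma 2.1 applies.

(2) Segments of size at least $\sqrt g$ contribute at most $(B(g,\sqrt g)-1)^+$, whose mean is $\lesssim\Lambda\sqrt g$. Any $g$-optimal segment has $m_i\in[-g,p_i]$. So a smaller segment contributes in expectation $\lesssim\Lambda(g+p_i)\min\{1,p_i/s\}\le2\Lambda(g/s)p_i$.

(3) Apply the level-crossing inequality (8) of Appendix A to $r$, with $I=[0,g]$. It shows that $a/2$ times the measure is at most

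$$g+\sum_{r(u_i)\le g}\min\{p_i,g\}\le g\,(2+X(g,g)).$$

(4) The first assertion is immediate. Given $x$ with $r(x)\le g/2$, let $y=\inf\{z>x:r(z)>g\}$. Then $r\le g$ on $[x,y]$ and $r(y+)\ge g$. By (1),

$$\sum_{u_i\in[x,y]}u_ip_i\ge g-r(x)>s,$$

so $u_j\in[x,y]$. Taking $x$ optimal gives $u_jp_j\ge g-s$ and $r(u_j)\le s$. For general $x$, (1) gives $(a/2)(u_j-x)\le\int_x^{u_j}D\le r(x)+s$. ∎

### 2.2 Lower bound

#### 2.2.1 High-level description of the proof

Take a typical curve, and move a segment of size $\varepsilon$ to a point of order $\varepsilon$ below the optimal price. The new curve offers order $\varepsilon$ more revenue per buyer. To distinguish the two curves, the seller must underprice by order $\varepsilon$ about $\varepsilon^{-2}$ times, which costs $1/\varepsilon$ on the original curve.

If there are $N$ segments of this size, the prior gives such configurations probability about $N\varepsilon$. Ignoring them therefore costs $nN\varepsilon^2$. Spending $\tau/\varepsilon$ on testing reduces this loss by a factor exponential in $\tau$, and optimizing over $\tau$ yields one term of $\Phi_p$. We will see that the terms from different scales add.

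#### 2.2.2 Proof of the lower bound

A *type* consists of an index $j$, a rational $c\in(0,1)$, and an interval $J=[y,y']\subset(a,1)$ with rational endpoints $y<y'$. The market is *sharp* of this type if $u_j$ is an optimal price and

$$p_j\ge c,\qquad u_j\ge y'+c,\qquad \mu[0,y)\ge c,\qquad r(x)\ge c\,(u_j-x)\ \text{ for all }x\le u_j.$$

**Lemma 2.4.** *A market with infinitely many segments is almost surely sharp of some type.*

*Proof.* By Lemma 2.3(2), $\Pr(X(g,g/4)\ge1)\to0$ as $g\to0$. By Lemma 2.3(4), the optimal price is therefore almost surely unique. By Corollary 2.2 it is some $u_j$.

For each $j$, the measure $\mu-p_j\delta_{u_j}$ is singular and independent of $u_j$. Lebesgue's differentiation theorem gives $\mu[x,u_j)=o(u_j-x)$ as $x\uparrow u_j$, almost surely. Since $D\ge a$ to the left of the optimum, (1) gives $r(x)\ge(a-o(1))(u_j-x)$. Away from $u_j$, upper semicontinuity bounds $r$ away from zero. Finally, the $u_i$ are almost surely dense in $[a,1]$, so a suitable $J$ and $c$ exist. ∎

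Fix a type and a strategy. Let $T_k$ count the offers that are at most $u_j-a2^{-k-3}$, and put $\tau_k=4^{-k}\mathbf E[T_k\mid D]$.

**Lemma 2.5.** *There are constants $c_1>0$, $c_2\ge1$ and $k_0$, depending only on $a$, $H$ and $c$, such that every sharp market satisfies*

$$R_n(\mathcal S,D)\ge c_1\sum_k2^k\tau_k, \tag{3}$$

*and such that*

$$\mathbf ER_n(\mathcal S,D)\ge c_1\sum_{k\ge k_0}n4^{-k}\sum_{i:\,k(i)=k}\mathbf E\big[e^{-c_2\tau_k};\ \text{sharp},\ u_i\in J,\ \tau_k\le n4^{-k-1}\big]. \tag{4}$$

*Proof.* An offer at distance $z$ below $u_j$ has regret at least $cz$. It contributes at most $16z/a$ to $\sum_k2^{-k}T_k$. This proves (3).

Choose $k_0$ with $2^{-k_0}<c$. Let the market be sharp, and let $i$ have scale $k\ge k_0$ and $u_i\in J$. Move segment $i$ to $u'=u_j-d$, where $d\in[ap_i/4,\,ap_i/2]$. Then $u'>y'$, and the new demand curve is $D'=D+p_i\mathbf 1_{(u_i,u']}$. The price $u'$ now earns at least

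$$u'(D(u_j)+p_i)\ge f^*-d+ap_i\ge f^*+ap_i/2. \tag{5}$$

An offer not counted by $T_k$ exceeds $u'$. It has the same acceptance probability under both curves, and its regret under $D'$ is at least $ap_i/2$.

On $(u_i,u']$ we have $a\le D'\le1-c$. The relative entropy of one response there is at most $p_i^2/(D'(1-D'))\le4^{-k}/(ac)$. By the chain rule, the laws $P,P'$ of the transcript under the two curves satisfy $\mathrm{KL}(P\|P')\le\tau_k/(ac)$.

Suppose $\tau_k\le n4^{-k-1}$. Then the event $E=\{T_k\le n/2\}$ has $P(E)\ge1/2$. From $\mathrm{KL}(P\|P')\ge P(E)\log(1/P'(E))-\log2$ we get $P'(E)\ge\frac14e^{-c_2\tau_k}$, with $c_2=2/(ac)$. Hence

$$R_n(\mathcal S,D')\ge\frac{anp_i}{16}\,e^{-c_2\tau_k}. \tag{6}$$

Let $E_i$ be the event that $i$ is the only index $l$ with $u_j-u_l\in[ap_l/4,\,ap_l/2]$. These events are disjoint. By the calculation in (5), a sharp market has no such index, so the modified market lies in $E_i$.

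Now condition on all valuations except $u_i$. The permitted positions $u'$ have probability at least $h_{\min}ap_i/4$, and (6) holds for each of them and each admissible original position of $u_i$. Averaging over the original position and then over the other valuations gives

$$\mathbf E[R_n(\mathcal S,D);E_i]\ge\frac{h_{\min}a^2np_i^2}{64}\,\mathbf E\big[e^{-c_2\tau_k};\ \text{sharp},\ u_i\in J,\ \tau_k\le n4^{-k-1}\big].$$

Summing over $i$ proves (4). ∎

*Proof of the lower bound in Theorem 1.1.* Choose a type for which the event $G$ of being sharp has positive probability. Approximating $G$ by events that depend on finitely many valuations shows that $\Pr(G,\ u_i\in J)\to\Pr(G)H(J)>0$ as $i\to\infty$.

Put $A_k=nN_k8^{-k}$. In (3), divide the $k$-th term equally among the $N_k$ segments of scale $k$. Taking expectations and adding (4), we obtain

$$2\,\mathbf ER_n\ge c_1\sum_{k\ge k_0}\ \sum_{i:\,k(i)=k}\frac{2^k}{N_k}\,\mathbf E\Big[\tau_k+A_ke^{-c_2\tau_k}\mathbf 1\{\tau_k\le n4^{-k-1}\};\ G,\ u_i\in J\Big].$$

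If $\tau_k>n4^{-k-1}$, then $\tau_k\ge A_k/8$, because $N_k\le2^{k+1}$. Otherwise we use the inequality $z+Ae^{-z}\ge\log(e^z+A)\ge\log(1+A)$ with $z=c_2\tau_k$. In both cases the integrand is at least $\log(1+A_k)/\max\{8,c_2\}$.

Thus $\mathbf ER_n$ is at least a constant times the sum defining $\Phi_p(n)$ with a fixed finite set of terms omitted. Each omitted term is at most a constant times the first remaining non-zero term, uniformly in $n$. ∎

### 2.3 Upper bound

Fix $\gamma\in(0,1)$ and put $M=\sum_ip_i^\gamma\ge1$ and $\kappa=(1-\gamma)/8$. For $s\le g\le a/2$, Lemma 2.3(2) gives

$$\mathbf EX(g,s)\lesssim\Lambda M\,(g/s)\,g^{4\kappa}. \tag{7}$$

We may assume that $n$ exceeds a suitable constant. Let $\eta$ be the largest power of 2 that is at most $n^{-4}$.

A high-confidence search at the critical accuracy would lose logarithmic factors. The strategy therefore searches with high confidence at a coarser accuracy, and checks the finer scales with cheap sequential tests. It runs the expensive search only in the rare event that something suspicious turns up.

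#### 2.3.1 Surveying the demand curve

To *sample* a price $x$ to accuracy $\lambda$, offer it $\lceil2\lambda^{-2}\log n\rceil$ times and compute the mean revenue $\hat f$. By Hoeffding's inequality, $|\hat f-f(x)|\le\lambda$ except with probability $2n^{-4}$. For the rest of this subsection, assume that all samples are accurate in this sense.

Let $\delta\in[\eta,1]$ be a power of 2. To *probe* $x$ to accuracy $\delta$ with floor $\ell$, sample it to accuracies $\lambda=1,\frac12,\dots,\delta$. Stop and return $\ell$ as soon as $\hat f+\lambda<\ell$. If this never happens, return $\max\{\hat f,\ell\}$ for the last sample.

The returned value is within $\delta$ of $\max\{f(x),\ell\}$. If $\ell\ge f^*-34\delta$, then accuracy $\lambda$ is reached only when $r(x)\le38\lambda$. In that case the probe has regret $\lesssim\delta^{-1}\log n$, whatever the price $x$.

A *survey to accuracy $\delta$* has two parts.

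- **Elimination.** There are rounds $\lambda=1,\frac12,\dots,\delta$. Initially $F_2=0$ and the only candidate is the price 0. In round $\lambda$, probe every candidate to accuracy $\lambda$ with floor $F_{2\lambda}-30\lambda$, and let $F_\lambda$ be the largest value returned. *Keep* the candidates whose value is at least $F_\lambda-4\lambda$. Each kept $x$ gives the candidates $x$ and $x+\lambda/2$ for the next round.
- **Bisection.** Examine the cell $[x,x+\delta)$ for each $x$ kept in the last round. To examine $[x,y)$, probe both endpoints with the accuracy and floor of the last round. *Retain* the cell if the value at $x$ is at least $F_\delta-4\delta$ and the value at $y$ is at most $F_\delta-20\delta$. If a retained cell is longer than $\eta$, examine both of its halves. *List* the left endpoints of the retained cells of length $\eta$.

Let $\lfloor y\rfloor_\lambda$ denote $y$ rounded down to a multiple of $\lambda$, and put $\Xi(\delta)=\sum_{\lambda=1,1/2,\dots,\delta}X(8\lambda,8\lambda)/\lambda$.

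**Lemma 2.6.** *A survey to accuracy $\delta$ has the following properties.*

1. *Every price $x$ kept in the last round has $r(x)\le7\delta$. If $y\in[0,1)$ and $r(y)\le\delta$, then $\lfloor y\rfloor_\delta$ is kept in the last round.*
2. *Every listed $x$ has $r(x)\le7\delta$ and $r(x+\eta)\ge18\delta$.*
3. *If $r(u_i)\le\delta$ and $u_ip_i\ge25\delta$, then $\lfloor u_i\rfloor_\eta$ is listed.*
4. *Its regret is $\lesssim(\delta^{-1}+\Xi(\delta))\log^2n$. Moreover $\mathbf E\,\Xi(\delta)\lesssim\Lambda M\delta^{4\kappa-1}$.*

*Proof.* We show by induction that $f^*-2\lambda\le F_\lambda\le f^*+\lambda$, and that property 1 holds in round $\lambda$ with $\lambda$ in place of $\delta$. The floor in round $\lambda$ lies in $[f^*-34\lambda,\,f^*-28\lambda]$, so $F_\lambda\le f^*+\lambda$. If $r(y)\le\lambda$, then $\lfloor y\rfloor_\lambda$ is a candidate, and its value is at least $f^*-r(y)-2\lambda\ge F_\lambda-4\lambda$. So it is kept. Taking $y$ optimal gives $F_\lambda\ge f^*-2\lambda$. A kept price has value at least $f^*-6\lambda$, which forces $r(x)\le7\lambda$.

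In the same way, every retained cell $[x,y)$ has $r(x)\le7\delta$ and $r(y)\ge18\delta$. This gives property 2.

For $u_i$ as in property 3, any cell $[x,y)\ni u_i$ of length at most $\delta$ has $r(x)\le2\delta$ and $r(y)\ge24\delta$, by (1). Such a cell is retained when it is examined, and property 3 follows.

Each non-zero price $x$ kept in round $\lambda$ has $r\le8\lambda$ on $(x-\lambda,x]$. By Lemma 2.3(3), the number of kept prices is $\lesssim1+X(8\lambda,8\lambda)$; this is trivial when $8\lambda>a/2$. Within one initial cell, every price to the right of a retained cell has $r\ge17\delta$. So at most one cell is retained at each depth, and each initial cell leads to $O(\log n)$ probes. This gives the regret bound. The bound on $\mathbf E\,\Xi$ follows from (7), together with $X(g,g)\le1/g$ for $g>a/2$. ∎

#### 2.3.2 The pricing strategy

The parameters are an integer $K$ with $K_0\le K\le\log_2n$, and integers $3\log n\ge w_0\ge w_1\ge\cdots\ge0$ with $w_k=0$ for $k>K$. Put

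$$\varepsilon=2^{-K},\qquad\delta=2^{-\lfloor(1-\kappa)K\rfloor},\qquad g=100\,\delta/a^2.$$

The constant $K_0$ is chosen to ensure $g\le a/2$. Let $\varepsilon'$ be the largest power of 2 that is at most $a\varepsilon/50$.

**Step 1.** Survey to accuracy $\delta$, and let $b$ be the largest listed price. If nothing is listed, or if some price kept in the last round lies outside $[b-16\delta/a,\ b]$, go to Step 4.

**Step 2.** For each $k$ with $w_k>0$ and $d=2^{-k}\le g/2$, run the following test. A *block* offers each of $b-d$ and $b$ to $\lceil512/(ad)^2\rceil$ buyers. It *passes* if the acceptance frequency at $b-d$ exceeds that at $b$ by at most $3ad/16$. Repeat blocks until passes outnumber failures by $w_k$, in which case the test *succeeds*. If it has not succeeded after $\lceil100\log n\rceil$ blocks, go to Step 4.

**Step 3.** If all tests succeed, offer $b$ to all remaining buyers.

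**Step 4.** Survey to accuracy $\varepsilon'$, and run UCB1 on the listed prices. If nothing is listed, offer one of the prices kept in the last round to all remaining buyers.

The tests behave as follows, by Chebyshev's inequality applied to each block.

- If $\mu[b-d,b)\le ad/8$, a block passes with probability at least $3/4$. The expected number of blocks is then at most $2w_k$. By Hoeffding's inequality, the test succeeds with probability at least $1-n^{-2}$.
- If $\mu[b-d,b)\ge ad/4$, a block passes with probability at most $1/4$. By the gambler's ruin formula, the test succeeds with probability at most $3^{-w_k}$.

About UCB1 we use one fact [1, proof of Theorem 1]. With rewards in $[0,1]$, an action whose mean is $\Delta>0$ below the best is played at most $8\Delta^{-2}\log n+1+\pi^2/3$ times in expectation during $n$ rounds.

#### 2.3.3 Proof of the upper bound

**Proposition 2.7.** *For every list $p$, this strategy satisfies*

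$$\mathbf ER_n\lesssim\sum_k2^kw_k+\Lambda n\sum_ip_i^2\,3^{-w_{k(i)}}+\Lambda M\,\varepsilon^{\kappa-1}\log^2n.$$

*If $M<\infty$ and $K\to\infty$ with $n$, then $R_n(\mathcal S,D)=O\big(\sum_k2^kw_k+\varepsilon^{\kappa-1}\log^2n\big)$ for almost every $D$.*

*Proof.* If the buyers run out, imagine the surveys and tests being completed with further buyers. Since $r\ge0$, this can only overstate the regret. An event of probability $O(1/n)$ contributes $O(1)$ to the true regret and may be discarded. As long as the samples are accurate there are only $O(n\log^2n)$ of them, so we may assume that all are accurate.

*Step 1.* By Lemma 2.6(4), its expected regret is within the third term of the bound.

*The usual case.* Let $\mathcal G$ be the event $X(g,a\varepsilon/8)<1$. By (7), and since $\kappa\le1/8$,

$$\Pr(\mathcal G^c)\lesssim\Lambda M\,\varepsilon^{-\kappa+4\kappa(1-\kappa)}\le\Lambda M\varepsilon^{2\kappa}.$$

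On $\mathcal G$, let $j$ be the segment given by Lemma 2.3(4). By Lemma 2.6(3), $\lfloor u_j\rfloor_\eta$ is listed. Every listed price, and every price kept in the last round, is a multiple of $\eta$ with $r\le7\delta$. All of them therefore lie in $[u_j-16\delta/a,\,u_j]$. Hence $b=\lfloor u_j\rfloor_\eta$, and the strategy enters Step 2.

Each tested interval $[b-d,b)$ excludes $u_j$ and consists of prices with $r\le g$. Its mass is thus below $a\varepsilon/8\le ad/8$. After discarding an event of probability $O(1/n)$, the strategy reaches Step 3 whenever $\mathcal G$ holds.

*Step 2.* An offer in the test at distance $d$ has regret at most $r(b)+d$. On $\mathcal G$, the terms $d$ have expected total $\lesssim\sum_k2^kw_k$, and we count the terms $r(b)$ with Step 3. On $\mathcal G^c$, there are $\lesssim\varepsilon^{-2}\log n$ offers, each with regret $\lesssim\delta$. Their expected total is $\lesssim\varepsilon^{-1-\kappa}\Pr(\mathcal G^c)\log n$, which is within the third term.

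*Step 3.* We bound $n\,\mathbf E[r(b);\text{ Step 3 is reached}]$, without assuming $\mathcal G$. Condition on $D$ and on an outcome of Step 1 that leads to Step 2. By (2), $W=f^*-Y(b)$ is the sum of the margins of the records to the left of $b$.

We claim that $r(b)\le7W+\eta$. Choose $y\ge b$ with $r(y)=W$. If $y<b+\eta$, then $r(b)\le W+\eta$. If $b+\eta\le y<b+\delta$, then $W\ge17\delta$ by Lemma 2.6(2). If $y\ge b+\delta$, then $\lfloor y\rfloor_\delta>b$ was not kept, so $W>\delta$. In the last two cases $r(b)\le7\delta\le7W$, which proves the claim.

Let $i$ be a record to the left of $b$. No optimal price exceeds a record, so $b-u_i\le16\delta/a$ by Lemma 2.6(1) and the check in Step 1. By (1), $u_ip_i\le r(b)+b-u_i$, so $p_i\le23\delta/a^2$. Let $d=2^{-k}$ be the least power of 2 that is at least $\max\{b-u_i,\,p_i\}$. Then $d\le g/2$ and $k\le k(i)$.

Since $f(u_i)>f(b)$, we have $u_i\,\mu[u_i,b)>(b-u_i)D(b)$. Therefore

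$$\mu[b-d,b)\ge\max\{p_i,\ (a/2)(b-u_i)\}\ge ad/4.$$

If $w_{k(i)}>0$, the test at distance $d$ must succeed for Step 3 to be reached. So Step 3 is reached with conditional probability at most $3^{-w_k}\le3^{-w_{k(i)}}$. This bound is trivial if $w_{k(i)}=0$. Applying it to each term of $W$ and using Corollary 2.2 gives

$$n\,\mathbf E[r(b);\text{ Step 3 is reached}]\lesssim1+\Lambda n\sum_ip_i^2\,3^{-w_{k(i)}}.$$

*Step 4: the survey.* It occurs only on $\mathcal G^c$. Its expected regret is $\lesssim(\Pr(\mathcal G^c)/\varepsilon+\mathbf E\,\Xi(\varepsilon'))\log^2n$, which is within the third term.

*Step 4: the best available price.* Let $r_0$ be the least value of $r$ among the prices available after the survey. Let $W'$ be the sum of the margins of the records of size at most $\varepsilon/2$. We claim that $r_0\le7W'+\eta$.

If $W'>\varepsilon'$, this follows from $r_0\le7\varepsilon'$. Otherwise some record has size above $\varepsilon/2$, because the margins of all records sum to at least $a/2$. The leftmost such record has $r(u_i)\le W'\le\varepsilon'$ by (2), and $u_ip_i\ge25\varepsilon'$. So $\lfloor u_i\rfloor_\eta$ is listed, and the claim follows.

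Consequently, the offers with $r(x)\le\max\{2r_0,1/n\}$ have expected total regret $\lesssim1+\Lambda n\sum_{p_i\le\varepsilon/2}p_i^2$. The segments in this sum have $w_{k(i)}=0$, so this is within the bound.

*Step 4: near ties.* Any other listed price $x$ is at least $r(x)/2$ worse than the best listed price. It costs UCB1 regret $\lesssim(\log n)/r(x)$.

The sum of $p_ip_l$ over $i\ne l$ with $|u_i-u_l|\le\eta$ has mean at most $2h_{\max}\eta$. We may therefore assume that it is at most $n^{-3}$. A listed cell $[x,x+\eta)$ has mass $q\ge11\varepsilon'$, by Lemma 2.6(2) and (1). If $i$ is its largest segment, then $q(q-p_i)\le n^{-3}$. Since $1/\varepsilon'\lesssim n$, we get $q-p_i\le\min\{1/n,\varepsilon'\}$ for large $n$. Thus $p_i\ge\varepsilon'$ and $r(u_i)\le r(x)+1/n$.

For $z\ge1/n$, the number of listed prices with $2r_0<r(x)\le z$ is therefore at most $(B(2z,\varepsilon')-1)^+$. We may subtract one because the best listed price is not among them. Sum over the powers of two $z\in[1/n,14\varepsilon']$ and apply Lemma 2.3(1). The expected cost is

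$$\lesssim\sum_z\frac{\log n}{z}\cdot\Lambda z\cdot\#\{i:p_i\ge\varepsilon'\}\lesssim\Lambda M\varepsilon^{-\gamma}\log^2n.$$

Since $\gamma\le1-\kappa$, the first assertion is proved.

*Almost every curve.* By (7) and the Borel–Cantelli lemma, almost surely $\mathcal G$ holds for all large $K$, and $X(8\lambda,8\lambda)$ is bounded over dyadic $\lambda$. In particular $\Xi(\delta)=O(1/\delta)$. Fix such a $D$ and an optimal segment. Once $a\varepsilon/8$ is below the size of that segment, it must be the segment $j$ of the usual case, and then $r(b)\le\eta$. Inaccurate samples and failed tests have probability $O(1/n)$ given $D$. Only the costs of Steps 1 and 2 remain, and they give the second assertion. ∎

*Proof of the upper bound in Theorem 1.1.* With $A_k=nN_k8^{-k}\le2n4^{-k}$, take

$$w_k=\max_{l\ge k}\,\lfloor\log(1+A_l)\rfloor.$$

Let $K$ be the least integer that is at least $K_0$ and has $w_k=0$ for all $k>K$. These parameters are admissible for large $n$. We have $\sum_k2^kw_k\le2\Phi_p(n)$ and $2^K\lesssim1+\Phi_p(n)$. Also,

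$$n\sum_ip_i^2\,3^{-w_{k(i)}}\le e\sum_k2^k\frac{A_k}{1+A_k}\le e\,\Phi_p(n).$$

Finally, $2^{(1-\kappa)K}\log^2n\le2^K+(\log n)^{2/\kappa}$. Now apply Proposition 2.7. ∎

**Remark 2.8.** The upper bound uses only that the $u_i$ are independent, lie in $[a,1]$, and have densities bounded by $h_{\max}$. It remains valid if an adversary chooses a different such density for each segment and conceals these densities from the seller.

## 3 Random sizes

### 3.1 Preliminaries

Constants may now depend on $\alpha$ and $\theta$. A Pitman–Yor process is a segmented market whose list $p$ is random and independent of the $u_i$. We use two standard facts about this list; see [15], [14, Chapter 3] and [9, Chapter 9].

- **Stick-breaking.** Let $\xi_i$ be independent $\mathrm{Beta}(1-\alpha,\theta+i\alpha)$ variables. The sequence $\xi_i\prod_{l<i}(1-\xi_l)$ has the law of the sizes in size-biased order.
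- **Decay.** If $\alpha>0$, then $i^{1/\alpha}p_i$ converges almost surely to a limit in $(0,\infty)$. If $\alpha=0$, then $(\log p_i)/i\to-1/\theta$ almost surely.

The following consequences of stick-breaking are proved in Appendix B.

**Lemma 3.1.** *There are constants $C,c_0>0$ with the following properties.*

1. *For every measurable $\varphi\ge0$, $\ \mathbf E\big[\Lambda(p)\sum_ip_i\varphi(p_i)\big]\le C\,\mathbf E\varphi(\xi_1)$.*
2. *For every $k\ge2$, $\ \Pr(N_k\ge c_02^{\alpha k})\ge c_0$.*

### 3.2 Lower bounds

*Proof of the lower bound in Theorem 1.2.* For each $n$, choose a strategy whose expected regret is at most $V_n+1$. By Theorem 1.1, the random variable

$$c(p)=\inf_n\ \mathbf E[R_n\mid p]\,/\,\Phi_p(n)$$

is almost surely positive. Choose $c'>0$ with $\Pr(c(p)<c')\le c_0/2$.

Let $k$ be the largest integer with $2^{(3-\alpha)k}\le n$. By Lemma 3.1(2), for large $n$ we have $\Phi_p(n)\ge2^k\log(1+c_0)$ with probability at least $c_0$. Hence

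$$\mathbf ER_n\ge(c_0/2)\,c'\,2^k\log(1+c_0)=\Omega(n^{1/(3-\alpha)}).\qquad∎$$

*Proof of Theorem 1.3(1).* Suppose that $R_n(\mathcal S,D)=o(n^\beta)$ with positive probability. By Lemma 2.4 and Egorov's theorem, there is an event $G$ of positive probability on which the market is sharp of one fixed type and $R_n/n^\beta\to0$ uniformly. Let $N_k^J$ be the number of segments of scale $k$ with valuation in $J$.

Fix $L\ge1$, and for each $k$ take $n=\lceil(L2^k)^{1/\beta}\rceil$. For large $k$, (3) gives $\tau_k\le1$ on $G$. Also $n4^{-k-1}\ge1$, because $\beta<1/2$. The constants in (4) do not depend on $p$, so we may average (4) over $p$. Keeping only scale $k$ gives

$$c_1e^{-c_2}\,n4^{-k}\,\mathbf E[N_k^J;G]\le\mathbf ER_n=O(n^{1-(2-\alpha)\beta}).$$

Thus $\limsup_k2^{-\alpha k}\,\mathbf E[N_k^J;G]=O(L^{\alpha-2})$, with a constant independent of $L$. It follows that $\mathbf E[N_k^J;G]=o(2^{\alpha k})$, and hence

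$$\mathbf E\left[\frac{\sum_{k\le K}N_k^J}{\sum_{k\le K}2^{\alpha k}}\,;\ G\right]\longrightarrow0\qquad(K\to\infty).$$

By the decay property, and the strong law of large numbers for the events $u_i\in J$, the ratio inside the expectation has a positive limit almost surely. This contradicts Fatou's lemma. ∎

### 3.3 Upper bounds

The strategy of Section 2.3.2 needs only $n$, $a$, $\gamma$, $K$ and $(w_k)$. We may therefore fix these and average Proposition 2.7 over $p$. Choose $\gamma\in(\alpha,1)$. The density of $\xi_1$ is $O(x^{-\alpha})$ on $(0,1/2]$. So Lemma 3.1(1) with $\varphi(x)=x^{\gamma-1}$ gives $\mathbf E[\Lambda M]<\infty$.

*Proof of Theorem 1.3(2) and of the upper bound in Theorem 1.2.* Take $K=\lceil\beta\log_2n\rceil$ and $w_k=2(K-k)^+$. Then $\sum_k2^kw_k=O(1/\varepsilon)$, and $3^{-w_{k(i)}}\le\min\{1,(\varepsilon/p_i)^3\}$. By Lemma 3.1(1),

$$\mathbf E\Big[\Lambda\sum_ip_i^2\,3^{-w_{k(i)}}\Big]\le C\,\mathbf E\big[\xi_1\min\{1,(\varepsilon/\xi_1)^3\}\big]=O(\varepsilon^{2-\alpha}).$$

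Proposition 2.7 now gives

$$\mathbf ER_n=O\big(n^\beta+n^{1-(2-\alpha)\beta}+n^{(1-\kappa)\beta}\log^2n\big)=O\big(n^{1-(2-\alpha)\beta}\big),$$

since $\beta\le1/(3-\alpha)$. It also gives $R_n(\mathcal S,D)=O(n^\beta)$ for almost every $D$. The choice $\beta=1/(3-\alpha)$ completes the proof of Theorem 1.2. ∎

*Proof of Theorem 1.3(3).* Take $K=\max\{K_0,\lceil\log_2\log n\rceil\}$ and all $w_k=0$ in the second assertion of Proposition 2.7. ∎

## A Proof of Lemma 2.1

We begin with a level-crossing inequality. Let $Z$ be a left-continuous function on a compact interval. Suppose it is the sum of an absolutely continuous function with derivative $-s(x)\le0$ and a summable family of upward jumps. Then for every interval $I$,

$$\int s(x)\,\mathbf 1\{Z(x)\in I\}\,dx\le|I|+\sum_{\text{jumps }u}\big|I\cap[Z(u),Z(u+)]\big|. \tag{8}$$

To see this, apply the chain rule to $\psi(Z)$, where $\psi'$ is continuous, and let $\psi'$ converge boundedly and pointwise to $\mathbf 1_I$. In the limit, the total change in $\psi(Z)$ is at most $|I|$ in absolute value.

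Fix the segment $i$. For a set $U$ of segments not containing $i$, let $D_U$ and $Y_U$ be defined like $D$ and $Y$, using only the segments in $U$ and without renormalizing. Put

$$Z_U(x)=Y_U(x)-x\,(D_U(x)+p_i).$$

Equations (1) and (2) hold for these functions as well. So the absolutely continuous part of $Z_U$ has derivative $-(D_U+p_i)$, and the rest consists of an upward jump of at most $p_l$ at each $u_l$, $l\in U$.

Let $\omega(U,I)$ be the Lebesgue measure of

$$\{x\in[0,1]:\ D_U(x)+p_i\ge a/2,\ \ Z_U(x)\in I\}.$$

Fix a length $\lambda$. Let $Q\le1$ be the supremum of $\mathbf E\,\omega(U,I)$ over all such sets $U$ and all intervals $I$ of length $\lambda$. We will bound $Q$ in terms of itself.

The set of $x\in[0,1]$ with $D_U(x)+p_i\ge a/2$ is either empty or an interval $[0,x_0]$. Applying (8) there gives

$$\frac a2\,\omega(U,I)\le\lambda+\sum_{l\in U:\ u_l<x_0}\big|I\cap[Z_U(u_l),Z_U(u_l+)]\big|.$$

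The terms with $l\le\Lambda$ contribute at most $\Lambda\lambda$.

For $l>\Lambda$, write $U'=U\setminus\{l\}$. Almost surely no other segment sits at $u_l$, so $Z_U(u_l+)=Z_{U'}(u_l)$. Also, $u_l<x_0$ implies $D_{U'}(u_l)+p_i\ge a/2$. The $l$-th term is therefore at most

$$\int_0^{p_l}\mathbf 1\{D_{U'}(u_l)+p_i\ge a/2,\ \ Z_{U'}(u_l)\in I+z\}\,dz.$$

The valuation $u_l$ is independent of the functions $D_{U'}$ and $Z_{U'}$, and its density is at most $h_{\max}$. So this integral has expectation at most $p_lh_{\max}Q$. By the definition of $\Lambda$,

$$\frac a2\,Q\le(\Lambda+1)\lambda+h_{\max}Q\sum_{l>\Lambda}p_l\le(\Lambda+1)\lambda+\frac a4\,Q.$$

Hence $Q\le4(\Lambda+1)\lambda/a$.

Finally, let $U$ contain every segment except $i$. Almost surely $D_U(u_i)+p_i=D(u_i)$ and $Z_U(u_i)=-m_i$. Since $u_i$ is independent of $D_U$ and $Z_U$,

$$\Pr(D(u_i)\ge a/2,\ m_i\in I)\le h_{\max}\,\mathbf E\,\omega(U,-I)\le\frac{8h_{\max}}{a}\,\Lambda|I|.\qquad∎$$

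## B Proof of Lemma 3.1

Remove the first size-biased segment, of size $\xi_1$, and renormalize the others to obtain a list $p'$. By stick-breaking, $p'$ is independent of $\xi_1$ and has parameters $(\alpha,\theta+\alpha)$. By the definition of size-biasing, any non-negative function $\Psi$ of the ranked list satisfies

$$\mathbf E\Big[\Psi(p)\sum_ip_i\varphi(p_i)\Big]=\mathbf E[\Psi(p)\varphi(\xi_1)]. \tag{9}$$

**Part 1.** We have $\Lambda(p)\le1+\Lambda(p')$. By (9) and independence, it suffices to show that $\mathbf E\Lambda<\infty$ for all admissible parameters. Fix an integer $q>2/(1-\alpha)$. For all large $i$,

$$\mathbf E(1-\xi_i)^q=\prod_{l=0}^{q-1}\Big(1-\frac{1-\alpha}{\theta+i\alpha+l+1-\alpha}\Big)\le\Big(1-\frac{1-\alpha}{i}\Big)^q.$$

Hence $\mathbf E\prod_{i\le m}(1-\xi_i)^q=O(m^{-2})$. If $\Lambda>m$, then $\prod_{i\le m}(1-\xi_i)>a/(4h_{\max})$. Markov's inequality gives $\Pr(\Lambda>m)=O(m^{-2})$, which is summable.

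**Part 2.** Let $\varphi(x)=x^{-1}\mathbf 1\{2^{-k-1}<x\le2^{-k}\}$. For $k\ge1$, (9) with $\Psi=1$ gives $\mathbf EN_k=\mathbf E\varphi(\xi_1)=\Theta(2^{\alpha k})$. The same estimate holds for the counts $N_k'$ of $p'$.

If $\xi_1$ has scale $k\ge2$, renormalizing multiplies the other sizes by at most 2. Thus $N_k\le1+N'_k+N'_{k-1}$. Taking $\Psi=N_k$ in (9) gives

$$\mathbf EN_k^2\le\mathbf EN_k\,\big(1+\mathbf EN'_k+\mathbf EN'_{k-1}\big)=O(4^{\alpha k}).$$

By the Paley–Zygmund inequality, $\Pr(N_k\ge\frac12\mathbf EN_k)$ is bounded below by a positive constant. ∎
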